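# Exact Ranking of Supports after Hard Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard Thresholding Pursuit (HTP) can return the global minimizer of an $\ell_0$-constrained problem when the restricted condition number $\kappa$ is small relative to a margin $\vartheta$. We ask what it then costs to find the second, third, …, $L$-th best supports. For all $\kappa<\vartheta$, the answer is governed by one explicit number $\omega(\kappa,\vartheta)$. The runner-up lies at most $\omega$ swaps from the winner, and this radius is sharp. For every $\epsilon>0$, the best $L$ supports in dimension $p$ can be ranked exactly with $p^{O(1)}L^{\omega+\epsilon}$ refits. The exponent $\omega$ is optimal under restricted strong convexity and smoothness: unconditionally for black-box algorithms, and under the Min-Weight Clique Hypothesis for explicit quadratic losses. It equals one exactly when $\kappa\le(3\vartheta+1)/(\vartheta+3)$, and it diverges as $\kappa$ approaches $\vartheta$. For noiseless problems with $\kappa\ge3$ it equals $(\sqrt{\kappa+1}-1)^2$.

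## 1 Introduction

Sparse models are commonly fitted by minimizing a smooth loss under a cardinality constraint:

$$\min_{x\in\mathbb R^p} f(x)\quad\text{s.t.}\quad \|x\|_0\le k. \tag{1}$$

This problem is NP-hard (Natarajan, 1995). Hard Thresholding Pursuit (Foucart, 2011) approaches it by repeating a gradient step, a selection of the $k$ largest entries, and a *refit*, which minimizes $f$ over the selected coordinates.

Yuan, Li and Zhang (2016) gave conditions under which HTP solves (1) exactly. Let $m,M$ be the restricted curvature constants of $f$, and let $x^\star$ be the minimizer. The conditions involve

$$\kappa=\frac Mm,\qquad \vartheta=\frac{M x^\star_{\min}}{\|\nabla f(x^\star)\|_\infty}.$$

We call $\vartheta$ the *margin*. Their Theorem 1 states that HTP returns $x^\star$ if $\vartheta>1$ and $\kappa\le 8\vartheta/(7\vartheta+1)$.

One support is often not enough. Bayesian model averaging (Madigan & Raftery, 1994), confidence sets of models (Ferrari & Yang, 2015) and interpretable learning (Liu et al., 2022) all use lists of well-fitting supports. Exact lists are computed by branch and bound (Furnival & Wilson, 1974), which has no polynomial guarantee.

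### 1.1 An open problem: who comes second?

The iteration bound of Yuan et al. (2016) depends on a further object. This is the best solution $x^{-\star}$ with a support different from that of $x^\star$, which defines the gap $\Delta^{-\star}=f(x^{-\star})-f(x^\star)$. Their analysis neither locates nor computes it. We therefore ask:

> Once $x^\star$ has been recovered with a margin, how far away can $x^{-\star}$ be, and what does it cost to rank the best $L$ supports exactly?

The recovery theorem cannot simply be applied again. The margin separates the winner from the other supports, but those can be tied with each other to arbitrary precision. To our knowledge, the complexity of this problem has not been studied.

### 1.2 Overview of our results

Theorem 1 describes the landscape. The swaps leading from the winner to any other support can be weighted so that performing less than a fraction $1/\omega$ of them gives a strictly better support. Theorem 2 deduces the sharp radius of the runner-up.

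Theorem 3 assembles each support from overlapping pieces of better ones. The assembly is a database join, and the size bound for joins turns the fraction $1/\omega$ into the running-time exponent $\omega$. Theorem 4 shows that no algorithm has a smaller exponent.

Table 1: Worst-case behavior when $x^\star$ is given.

| Regime | Distance to the runner-up | Refits needed for the best $L$ supports |
|---|---|---|
| $\kappa\le\frac{3\vartheta+1}{\vartheta+3}$ | one swap | at most $k(p-k)L$ |
| $\frac{3\vartheta+1}{\vartheta+3}<\kappa<\vartheta$ | up to $\omega$ swaps | $p^{O(1)}L^{\omega+\epsilon}$, with optimal $\omega>1$ |
| $\kappa\ge\vartheta$ | unbounded | not polynomial, even for $L=2$ |

### 1.3 Notation and organization

**Notation.** We write $x_F$ for the restriction of $x$ to $F$, $\mathbf 1_F$ for the indicator of $F$, and $x_{\min}$ for the smallest nonzero magnitude in $x$. A *support* is a $k$-subset of $[p]$, where $k<p$. Put $F^\star=\operatorname{supp}(x^\star)$. The *excess loss* of a support is

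$$\Delta(F)=\min_{\operatorname{supp}(x)\subseteq F}f(x)-f(x^\star),$$

so that $\Delta^{-\star}=\min_{F\ne F^\star}\Delta(F)$. As in HTP, refits are exact. Supports are ranked by $\Delta$, with ties broken lexicographically.

The *distance* of $F$ is $r=|F\setminus F^\star|$. Write $F^\star\setminus F=\{i_1<\dots<i_r\}$ and $F\setminus F^\star=\{j_1<\dots<j_r\}$. The *word* of $F$ is the sequence of swaps $(i_1,j_1)\cdots(i_r,j_r)$. For $E\subseteq[r]$, let $F[E]$ be obtained from $F^\star$ by performing only the swaps indexed by $E$. Its word is the corresponding subsequence.

**Organization.** Section 2 states the results, §3 applies them to regression, §4 gives an example, and §5 concludes. The main proofs are in Appendices A–E.

## 2 A Deterministic Exact Ranking Analysis

**Definition 1** (Restricted strong convexity and smoothness). A differentiable $f$ has restricted constants $0<m\le M$ if

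$$\frac m2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac M2\|x-y\|^2\quad\text{whenever }\|x-y\|_0\le2k.$$

As in Jain et al. (2014), no further convexity is assumed.

**Definition 2.** The class $\mathcal C(\kappa,\vartheta)$ consists of the pairs $(f,x^\star)$ such that:

- $f$ has restricted constants with $M/m\le\kappa$;
- $x^\star$ has exactly $k$ nonzero entries and minimizes $f$ over its own support;
- $\|\nabla f(x^\star)\|_\infty\le Mx^\star_{\min}/\vartheta$.

Unless stated otherwise, $1<\kappa<\vartheta\le\infty$. The *noiseless* case is $\vartheta=\infty$. The vector $x^\star$ is part of the input, and nothing below depends on how it was found.

### 2.1 Preliminary: the exponent $\omega$

Put $\delta=\frac{\kappa-1}{\kappa+1}$ and $\gamma=1/\vartheta$. For $z\in[-1,1]$, define

$$\Gamma(z)=\frac{1+\gamma^2+2\gamma\sqrt{1-z^2}}{1-\gamma^2},\qquad \omega_z=(1+\delta z)\left(\frac1{1-\delta\Gamma(z)}-\frac1{1-\delta z}\right).$$

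The assumption $\kappa<\vartheta$ ensures that $\delta\Gamma(z)<1$. The *ranking exponent* is

$$\omega=\omega(\kappa,\vartheta)=\max\Big\{1,\ \max_{0\le z\le1}\omega_z\Big\}. \tag{2}$$

The following proposition is proved in Appendix B.

**Proposition 1.** *Let $\Lambda=\frac{(\vartheta-1)(\kappa+1)}{2(\vartheta-\kappa)}$, read as $\frac{\kappa+1}2$ when $\vartheta=\infty$.*

*(a) $\omega=1$ if and only if $\Lambda\le2$, that is, $\kappa\le\frac{3\vartheta+1}{\vartheta+3}$.*

*(b) If $\Lambda>2$, then $\Lambda-1\le\omega\le(\sqrt{2\Lambda}-1)^2$. The upper bound is an equality when $\vartheta=\infty$.*

*(c) $\omega_z\le\omega$ for all $z\in[-1,1]$.*

**Remark 1.** For $\vartheta>1$ we have $\frac{8\vartheta}{7\vartheta+1}<\frac{3\vartheta+1}{\vartheta+3}$. Thus $\omega=1$ throughout the exact recovery regime of Yuan et al. (2016).

### 2.2 Main results: exact ranking

The first theorem, proved in Appendix C, underlies all the upper bounds.

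**Theorem 1.** *Let $(f,x^\star)\in\mathcal C(\kappa,\vartheta)$ and $0<s<1/\omega$. For every support $F$ at distance $r\ge1$, there are real weights $\mu_1,\dots,\mu_r$ with sum one such that, for every $E\subseteq[r]$,*

$$\sum_{l\in E}\mu_l\le s\quad\Longrightarrow\quad\Delta(F[E])<\Delta(F).$$

Taking $E=\emptyset$ shows that $x^\star$ is the unique solution of (1). Taking a single swap locates the runner-up.

**Theorem 2.**

*(a) In $\mathcal C(\kappa,\vartheta)$, every support attaining $\Delta^{-\star}$ has distance at most $\omega$. Hence $x^{-\star}$ can be found with $O\big((kp)^{\lfloor\omega\rfloor}\big)$ refits.*

*(b) For every positive integer $r<\omega$, the class contains a strongly convex quadratic whose unique runner-up has distance $r$.*

**Remark 2.** Without noise, a runner-up at distance $r\ge2$ is impossible for $\kappa<r+2\sqrt r$ and possible for $\kappa>r+2\sqrt r$.

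Algorithm 1 computes longer lists. Like HTP, it expands, refits and truncates, but its iterate is a list of supports.

---

**Algorithm 1:** List Thresholding Pursuit.

**Input:** loss $f$, support $F^\star$, list size $L$, integers $1\le d<q$.

**Initialization:** $\mathcal L^{(0)}=\{F^\star\}$.

**for** $t=1,\dots,k$:

- (S1) List all tuples $(P_1,\dots,P_q)$ of possibly empty words such that any $d$ of them, concatenated in order, form the word of a member of $\mathcal L^{(t-1)}$.
- (S2) For each tuple, form all supports with word $P_1y_1P_2\cdots y_{q-1}P_q$, where each $y_j$ is one swap or empty.
- (S3) Refit each of these supports.
- (S4) Let $\mathcal L^{(t)}$ be the best $L$ among them and the members of $\mathcal L^{(t-1)}$, keeping all if there are fewer.

**Output:** $\mathcal L^{(k)}$, in order.

---

**Theorem 3.** *Let $(f,x^\star)\in\mathcal C(\kappa,\vartheta)$.*

*(a) If $\omega=1$, all supports can be listed in exact order, with at most $k(p-k)$ refits between consecutive outputs.*

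*(b) If $q/d>\omega$, Algorithm 1 returns exactly the best $L$ supports. It uses at most $p^{3q}L^{q/d}$ refits and, for fixed $q$, additional time $p^{O(1)}L^{q/d}$.*

Theorems 2 and 3 are proved in Appendix D.

**Remark 3.** When $\omega<3/2$ one may take $(d,q)=(2,3)$, and (S1) becomes triangle listing. By doubling $L$, Algorithm 1 also lists any sublevel set of $\Delta$ in time polynomial in $p$ and the size of that set.

We prove lower bounds in two models. In the black-box model, a *query* either refits a support or evaluates $f$ and any of its derivatives at an arbitrary point of $\mathbb R^p$. For explicit inputs we use the *Min-Weight Clique Hypothesis* (Lincoln et al., 2018). It asserts that, for some $c>1$ and every fixed $k\ge3$, finding a minimum-weight $k$-clique in an $N$-vertex graph with integer edge weights in $[1,N^{ck}]$ takes time $N^{k-o(1)}$.

**Theorem 4.** *Let $1\le\omega'<\omega$ and let $C$ be any constant. There is a sparsity level $k$ for which (a) and (b) hold.*

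*(a) No randomized algorithm ranks the best $L$ supports throughout $\mathcal C(\kappa,\vartheta)$ with probability $2/3$ using $O(p^CL^{\omega'})$ queries.*

*(b) Under the Min-Weight Clique Hypothesis, no algorithm ranks them in time $O(p^CL^{\omega'})$, even for quadratics given by rational coefficients of $O(\log p)$ bits.*

*Moreover, for every fixed sparsity level $k<\omega$, finding the runner-up takes $\Omega(p^k)$ queries.*

The proof is in Appendix E.

**Remark 4.** The classes grow with $\kappa$, and $\omega\to\infty$ as $\kappa\uparrow\vartheta$. Hence for $\kappa\ge\vartheta$ no polynomial number of queries finds the runner-up, even when the global minimizer is supplied.

**Remark 5.** The losses in Theorem 4 satisfy Definition 1 but are not globally convex. Proposition 2 gives a slightly smaller lower bound for convex losses. We have not determined the exact exponent of that subclass.

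### 2.3 Comparison against prior results

Table 2: Guarantees for supports other than the best one.

| Work | Setting | Guarantee |
|---|---|---|
| Yuan et al. (2016) | $\kappa\le\frac{8\vartheta}{7\vartheta+1}$ | none; $\Delta^{-\star}$ is a parameter |
| Furnival & Wilson (1974) | least squares | exact, exponential worst case |
| Lawler (1972) | general | exact, NP-hard subproblems |
| Liu et al. (2022) | logistic loss | heuristic pool |
| **Theorems 3 and 4** | $\kappa<\vartheta$ | exact, optimal exponent of $L$ |

**Generic ranking.** Lawler's scheme repeatedly solves the problem with some variables forced in or out. Such subproblems are NP-hard even for $\kappa$ arbitrarily close to one and any finite $\vartheta$. To see this, let $x^\star=\mathbf 1_{[k]}$, let $W$ be the adjacency matrix of a graph on the other coordinates, and take

$$f(x)=\tfrac12\|x-x^\star\|^2-\gamma\sum_{j>k}x_j-\tfrac12p^{-4}x^\top Wx.$$

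A support disjoint from $[k]$ and spanning $e$ edges has excess loss $\frac k2(1-\gamma^2)-\gamma^2p^{-4}(e+O(1/p))$. Minimizing over these supports decides whether there is a $k$-clique.

**Swap landscapes.** Jain et al. (2011) showed that improving swaps exist for noiseless least squares with $\kappa<3$. Gamarnik & Zadik (2017) did so for Gaussian designs, and Axiotis & Sviridenko (2021) analyze swaps for general losses. Turning an exchange property into ordered enumeration is classical (Gabow, 1977). Theorem 3(a) combines these ideas and supplies the sharp boundary in $(\kappa,\vartheta)$. Beyond that boundary, spurious swap-local minima exist, and Theorems 1 and 3(b) are needed.

**Finding the optimum.** For ridge-regularized losses, $\kappa<\vartheta$ is the exactness condition of Pilanci et al. (2015). Later work on HTP (Shen & Li, 2017) and on condition-number barriers (Lin et al., 2026) concerns finding one good solution. Our lower bounds hold with the best solution given.

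**Enumeration.** The join bound and algorithm are due to Atserias et al. (2013) and Ngo et al. (2018). Capelli & Strozecki (2019) proved a conditional hierarchy of exponents for general enumeration problems. Here every real exponent above one occurs in sparse minimization.

## 3 Applications to Statistical Learning Models

### 3.1 Sparsity-constrained linear regression

Let $f(w)=\frac1{2n}\|y-Xw\|^2$ with $y=X\bar w+\sigma\varepsilon$. The rows of $X$ are independent $N(0,\Sigma)$ vectors, and $\Sigma$ has spectrum in $[1/\kappa_0,1]$. The noise $\varepsilon\sim N(0,I)$ is independent of $X$, and $\|\bar w\|_0=k$. Let $\hat w$ be the refit on $\operatorname{supp}(\bar w)$.

**Corollary 1.** *Fix $\kappa_0<\kappa<\vartheta<\vartheta_0$. Suppose that $k\to\infty$, $k\log p=o(n)$, and*

$$\bar w_{\min}\ge\frac{\sigma}{\sqrt n}\Big(\sqrt{2\kappa_0\log k}+\vartheta_0\sqrt{2\log p}\Big).$$

*Then $(f,\hat w)\in\mathcal C(\kappa,\vartheta)$ with probability tending to one.*

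*Proof.* Gaussian singular value bounds (Davidson & Szarek, 2001) and a union bound give $M=1+o(1)$ and $m=1/\kappa_0-o(1)$. Given $X$, the entries of $\hat w-\bar w$ and of $\nabla f(\hat w)$ are centered Gaussians with variances at most $\sigma^2/(nm)$ and $\sigma^2M/n$, respectively. The largest magnitude among $N\to\infty$ centered Gaussians of variance at most $v$ is at most $\sqrt{2v\log N}$ with probability tending to one. The margin is therefore at least $\vartheta_0-o(1)$. ∎

For $\Sigma=I$, every $\vartheta_0>1$ permits $\omega=1$. Exact ranking is then linear in $L$ down to the signal level $\sigma(\sqrt{2\log k}+\sqrt{2\log p})/\sqrt n$. This is asymptotically the threshold for recovering the support at all in an orthogonal design (Butucea et al., 2018).

Correlated designs can force a superlinear cost, as Appendix E shows.

**Proposition 2.** *Let $\kappa>3+2\sqrt2$ and $1\le\omega'<(\sqrt\kappa-\sqrt2)^2$. Theorem 4(a) holds for the convex losses in $\mathcal C(\kappa,\infty)$. Theorem 4(b) holds for noiseless least squares losses in that class, given by their Gram matrices.*

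Under the clique hypothesis, the exponent of noiseless least squares thus lies between $(\sqrt\kappa-\sqrt2)^2$ and $(\sqrt{\kappa+1}-1)^2$. In particular, it is $\kappa-\Theta(\sqrt\kappa)$.

### 3.2 Sparsity-constrained logistic regression

For labels $y_i\in\{\pm1\}$ and rows $X_i$, let

$$f(w)=\frac1n\sum_{i=1}^n\log\big(1+e^{-2y_i\langle X_i,w\rangle}\big)+\frac\lambda2\|w\|^2 .$$

The scalar loss has second derivative in $[0,1]$, so we may take $m=\lambda$ and $M=\lambda+\|X\|^2/n$. Let $w$ be an output of HTP with $k$ nonzero entries. Theorem 3(b) applies if $\lambda w_{\min}>\|\nabla f(w)\|_\infty$. Theorem 3(a) applies if, in addition,

$$M(3m-M)\,w_{\min}\ge(3M-m)\,\|\nabla f(w)\|_\infty .$$

Both conditions can be checked from the data, so the resulting ranking is certified.

## 4 A Numerical Example

Let $p=4$, $k=2$ and $h=x-(1,1,0,0)$, and take

$$f(x)=\tfrac12\|h\|^2-\tfrac1{125}(4h_1+4h_2-3h_3-3h_4)^2 .$$

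This is a noiseless least squares loss with $\kappa=5$, so $\omega=(\sqrt6-1)^2\approx2.10$. Each of the four supports at distance one has excess loss $43/150\approx0.287$. The support $\{3,4\}$ has excess loss $25/89\approx0.281$.

The runner-up therefore shares no variable with the winner, and a pool built from single swaps misses it. By Remark 2, this cannot happen in a noiseless problem with $\kappa<2+2\sqrt2\approx4.83$.

## 5 Conclusions

The two parameters that govern exact recovery by HTP also determine how hard it is to rank the remaining supports. The single number $\omega(\kappa,\vartheta)$ is both the sharp radius of the runner-up and the optimal exponent of the list size. The exact exponent under global convexity remains open.

## References

- Atserias, A., Grohe, M., Marx, D. Size bounds and query plans for relational joins. *SIAM J. Comput.*, 2013.
- Axiotis, K., Sviridenko, M. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.
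- Beck, A. *First-Order Methods in Optimization*. SIAM, 2017.
- Butucea, C., Ndaoud, M., Stepanova, N., Tsybakov, A. Variable selection with Hamming loss. *Ann. Statist.*, 2018.
- Capelli, F., Strozecki, Y. Incremental delay enumeration: space and time. *Discrete Appl. Math.*, 2019.
- Davidson, K., Szarek, S. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.
- Ferrari, D., Yang, Y. Confidence sets for model selection by F-testing. *Statist. Sinica*, 2015.
- Foucart, S. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.*, 2011.
- Furnival, G., Wilson, R. Regressions by leaps and bounds. *Technometrics*, 1974.
- Gabow, H. Two algorithms for generating weighted spanning trees in order. *SIAM J. Comput.*, 1977.
- Gamarnik, D., Zadik, I. Sparse high-dimensional linear regression: algorithmic barriers and a local search algorithm. arXiv:1711.04952, 2017.
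- Jain, P., Tewari, A., Dhillon, I. Orthogonal matching pursuit with replacement. *NIPS*, 2011.
- Jain, P., Tewari, A., Kar, P. On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*, 2014.
- Lawler, E. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Sci.*, 1972.
- Lin, H., Mirrokni, V., Woodruff, D. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- Lincoln, A., Vassilevska Williams, V., Williams, R. Tight hardness for shortest cycles and paths in sparse graphs. *SODA*, 2018.
- Liu, J., Zhong, C., Li, B., Seltzer, M., Rudin, C. FasterRisk: fast and accurate interpretable risk scores. *NeurIPS*, 2022.
- Madigan, D., Raftery, A. Model selection and accounting for model uncertainty in graphical models using Occam's window. *JASA*, 1994.
- Natarajan, B. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.
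- Ngo, H., Porat, E., Ré, C., Rudra, A. Worst-case optimal join algorithms. *J. ACM*, 2018.
- Pilanci, M., Wainwright, M., El Ghaoui, L. Sparse learning via Boolean relaxations. *Math. Program.*, 2015.
- Shen, J., Li, P. On the iteration complexity of support recovery via hard thresholding pursuit. *ICML*, 2017.
- Yuan, X.-T., Li, P., Zhang, T. Exact recovery of hard thresholding pursuit. *NIPS*, 2016.

## A Technical Lemmas

After dividing $f$ by $M$, we may assume $M=1$ and $m\ge1/\kappa$. Put $g=\nabla f(x^\star)$, so that $g_{F^\star}=0$. Put $K=\kappa/(\kappa-1)$, so that $1-1/K=1/\kappa$ and $K-\frac12=\frac1{2\delta}$.

**Lemma 1.** *For $z\in[-1,1]$, let $a=\sqrt{(1+z)/2}$ and $b=\sqrt{(1-z)/2}$. For $s\in[0,1]$, define*

$$\beta_z(s,t)=(K-a^2)t^2+s\big[(1-at)^2-(bt+\gamma)^2\big],\qquad \varphi_z(s)=\min_{t\in\mathbb R}\beta_z(s,t).$$

*The minimizer $t_s$ is nonnegative and continuous in $s$, and $t_0=0$. For $s<1$, the difference $\varphi_z(1)-\varphi_z(s)$ has the sign of $1-s\omega_z$.*

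*Proof.* Expanding gives

$$\beta_z(s,t)=Q_st^2-2s(a+\gamma b)t+s(1-\gamma^2), \tag{A.1}$$

where

$$Q_s=K-(1-s)a^2-sb^2=\frac{1+(2s-1)\delta z}{2\delta}>0.$$

Hence $t_s=s(a+\gamma b)/Q_s$. Since $2(a+\gamma b)^2=(1-\gamma^2)(z+\Gamma(z))$,

$$\frac{\varphi_z(s)}{1-\gamma^2}=s-\frac{\delta(z+\Gamma(z))s^2}{1+(2s-1)\delta z},\qquad \frac{\varphi_z(1)}{1-\gamma^2}=\frac{1-\delta\Gamma(z)}{1+\delta z}>0.$$

The claim about the sign follows from the identity

$$\big(1+(2s-1)\delta z\big)\big(\varphi_z(1)-\varphi_z(s)\big)=\varphi_z(1)(1-\delta z)(1-s)(1-s\omega_z).$$

Indeed, both sides are polynomials in $s$ of degree at most two. They agree at $s=0$ and $s=1$, and both have $s^2$-coefficient $(1-\gamma^2)\delta(\Gamma(z)-z)$. ∎

**Lemma 2.** *For any vector $w$ and support $G$, the minimum of $\|h\|^2+2\langle g-w,h\rangle$ subject to $\operatorname{supp}(x^\star+h)\subseteq G$ is*

$$T_G(w)=-\|w_{F^\star}\|^2+\sum_{i\in F^\star\setminus G}(x_i^\star+w_i)^2-\sum_{j\in G\setminus F^\star}(w_j-g_j)^2.$$

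*It is attained at $h_i=w_i-g_i$ for $i\in G$.*

*Proof.* Each $i\in G$ is free and contributes $-(w_i-g_i)^2$. Each $i\in F^\star\setminus G$ has $h_i=-x_i^\star$ and contributes $(x_i^\star+w_i)^2-w_i^2$. The other coordinates contribute zero. ∎

**Lemma 3** (Atserias et al., 2013; Ngo et al., 2018). *Fix $1\le d\le q$. For each $d$-subset $I\subseteq[q]$, let $R_I$ be a set of at most $N$ tuples indexed by $I$. At most $N^{q/d}$ tuples indexed by $[q]$ restrict to a member of $R_I$ for every $I$. They can be listed with $O(N^{q/d}\log 2N)$ operations on entries.*

This is their result for the fractional edge cover that gives every $I$ the weight $1/\binom{q-1}{d-1}$.

**Lemma 4.** *Let $z\in[0,1]$, with $a,b,t_1$ as in Lemma 1. For $p\ge2k$, put $O=[p]\setminus[k]$, $x^\star=\mathbf 1_{[k]}$ and $u=-a\mathbf 1_{[k]}+b\mathbf 1_O$. Define*

$$f_0(x^\star+h)=\frac12\|h\|^2-\gamma\langle\mathbf 1_O,h\rangle-\frac{\langle u,h\rangle^2}{2Kk}.$$

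*Then $(f_0,x^\star)\in\mathcal C(\kappa,\vartheta)$ with $M=1$, and $f_0$ is strongly convex if $p=2k$. A support at distance $r$ has excess loss $\frac k2\varphi_z(r/k)$. The refit on a support $A\subseteq O$ is $(bt_1+\gamma)\mathbf 1_A$.*

*Proof.* Since $a\ge b$, any $2k$ entries of $u$ have squared norm at most $k(a^2+b^2)=k$. The restricted eigenvalues therefore lie in $[1-1/K,1]$. Also $g=-\gamma\mathbf 1_O$, which proves the first two claims. Next,

$$2f_0(x^\star+h)=\min_t\big\{\|h\|^2+2\langle g-tu,h\rangle+Kkt^2\big\}.$$

Exchange the minimizations over $h$ and $t$. Lemma 2 gives $2\Delta(G)=\min_t\{Kkt^2+T_G(tu)\}=k\varphi_z(r/k)$, together with the stated refit. ∎

## B Proof of Proposition 1

We have $\Gamma(z)\le\Gamma(0)$ and $1/(1-\delta\Gamma(0))=\Lambda$. With $y=\delta z\in(-1,1)$, it follows that

$$\omega_z\le U(y):=(1+y)\Big(\Lambda-\frac1{1-y}\Big),$$

with equality if $z=0$ or $\gamma=0$.

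If $\Lambda\le2$, then $U(y)\le1-2y^2/(1-y)\le1$ for all $y$.

If $\Lambda>2$, then $\omega_0=\Lambda-1>1$. In this case, for $y\le0$,

$$U(y)=\Lambda-1+y\Big(\Lambda-\frac2{1-y}\Big)\le\omega_0.$$

This proves (a), (c) and the lower bound in (b). Finally,

$$U(y)=2\Lambda+1-\Lambda(1-y)-\frac2{1-y}\le(\sqrt{2\Lambda}-1)^2,$$

with equality at $y=1-\sqrt{2/\Lambda}$. When $\gamma=0$ we have $\delta=1-1/\Lambda$, so for $\Lambda>2$ this point lies in $[0,\delta]$. ∎

## C Proof of Theorem 1

The proof has three steps. We bound the excess loss by functions that are additive over swaps, select one of them, and read off the weights. Put $D=F^\star\setminus F$ and $A=F\setminus F^\star$.

**Step (a): additive upper bounds.** Work on the coordinates $F^\star\cup F$, of which there are at most $2k$. Define

$$\psi(h)=\tfrac12\|h\|^2+\langle g,h\rangle-f(x^\star+h)+f(x^\star).$$

By Definition 1, $\psi$ is convex and $(1/K)$-smooth, and $0\le\psi(h)\le\|h\|^2/(2K)$. Its conjugate $\psi^*$ is therefore $K$-strongly convex (Beck, 2017, Theorem 5.26). Thus

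$$e(w):=2\psi^*(w)-K\|w\|^2$$

is convex, and the bounds on $\psi$ give $e\ge0$ and $e(0)=0$. In particular, $e(\lambda w)\le e(w)$ for $\lambda\in[0,1]$.

We have $-\psi(h)=\min_w\{\psi^*(w)-\langle w,h\rangle\}$. By Lemma 2, every support $G\subseteq F^\star\cup F$ therefore satisfies

$$2\Delta(G)=\min_w\big\{e(w)+K\|w\|^2+T_G(w)\big\}. \tag{C.1}$$

The minimum is attained at $w=\nabla\psi(h)$, where $x^\star+h$ is the refit on $G$. Let $v$ attain it for $G=F$, and define

$$B(s,\lambda)=\lambda^2\big(K\|v\|^2-\|v_{F^\star}\|^2\big)+s\big(\|x_D^\star+\lambda v_D\|^2-\|\lambda v_A-g_A\|^2\big).$$

Then $2\Delta(F)=e(v)+B(1,1)$.

**Step (b): some $\lambda\in[0,1]$ satisfies $B(s,\lambda)<B(1,1)$.** Put $\xi=\|x_D^\star\|>0$. Since $|A|=|D|$, the margin gives $\|g_A\|\le\gamma\xi$.

Choose $t\ge0$ and $z\in[-1,1]$ such that $\|v_D\|=\xi ta$ and $\|v_A\|=\xi tb$, with $a,b$ as in Lemma 1. Expanding,

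$$B(s,\lambda)=\lambda^2(K-1)\|v_{F^\star\cap F}\|^2+\lambda^2\xi^2t^2Q_s-2\lambda sP+sR,$$

where

$$P=-\langle x_D^\star,v_D\rangle-\langle g_A,v_A\rangle\le\xi^2t(a+\gamma b),\qquad R=\xi^2-\|g_A\|^2\ge\xi^2(1-\gamma^2).$$

In $B(1,1)-B(s,\lambda)$, the first term contributes a nonnegative amount. The coefficient of $P$ is $-2(1-\lambda s)<0$, and that of $R$ is $1-s>0$. By (A.1),

$$B(1,1)-B(s,\lambda)\ge\xi^2\big[\beta_z(1,t)-\beta_z(s,\lambda t)\big]. \tag{C.2}$$

Lemma 1 and Proposition 1(c) give $\varphi_z(s')<\varphi_z(1)$ for all $s'\in[0,s]$. There are two cases.

- If $t\ge t_s$, choose $\lambda\in[0,1]$ with $\lambda t=t_s$. The bracket in (C.2) is at least $\varphi_z(1)-\varphi_z(s)>0$.
- If $t<t_s$, then $t=t_{s'}$ for some $s'\in[0,s)$. Hence $\beta_z(1,t)\ge\varphi_z(1)>\varphi_z(s')=\beta_z(s',t)$. The affine function $\beta_z(\cdot,t)$ is therefore strictly increasing, and $\lambda=1$ makes the bracket positive.

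**Step (c): the weights.** Put $w=\lambda v$ and

$$c_0=e(w)+K\|w\|^2-\|w_{F^\star}\|^2,\qquad c_l=(x^\star_{i_l}+w_{i_l})^2-(w_{j_l}-g_{j_l})^2,\qquad c=\sum_{l=1}^rc_l.$$

By (C.1), $2\Delta(F[E])\le c_0+\sum_{l\in E}c_l$ for every $E$. By Step (b),

$$c_0+sc=e(\lambda v)+B(s,\lambda)<e(v)+B(1,1)=2\Delta(F)\le c_0+c .$$

As $s<1$, this forces $c>0$. Put $\mu_l=c_l/c$. If $\sum_{l\in E}\mu_l\le s$, then $2\Delta(F[E])\le c_0+sc<2\Delta(F)$. ∎

## D Proofs of Theorems 2 and 3

**Proof of Theorem 2.** (a) Suppose $F$ has distance $r>\omega$, and apply Theorem 1 with $s=1/r$. Some $\mu_l$ is at most $1/r$. Then $F[\{l\}]\ne F^\star$ is strictly better than $F$, so $F$ does not attain $\Delta^{-\star}$.

(b) Use Lemma 4 with $k=r$, $p=2r$ and $z$ attaining (2). For $1\le j<r$ we have $j\omega_z/r>1$, so Lemma 1 gives $\varphi_z(j/r)>\varphi_z(1)$. The only support at distance $r$ is thus the unique runner-up. ∎

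**Proof of Theorem 3(a).** Apply Theorem 1 with $s=1-\frac1{2k}$ to any $F\ne F^\star$. Some $\mu_l$ is at least $1/k$, so undoing swap $l$ strictly improves $F$. Every support other than $F^\star$ is therefore one swap away from an earlier support in the ranking.

Starting from $F^\star$, refit the $k(p-k)$ neighbors of each support when it is output. The next support in the ranking is the best one that has been refitted but not yet output. ∎

**Proof of Theorem 3(b).** *Decomposition.* Let $F$ have distance $r\ge1$, and take the weights of Theorem 1 for $s=d/q$. Put $S_l=\mu_1+\dots+\mu_l$, so that $S_0=0$ and $S_r=1$. For $1\le j<q$, let $\tau_j$ be the first index with $S_{\tau_j}\ge j/q$. Put $\tau_0=0$ and $\tau_q=r+1$. These indices are nondecreasing.

Let $P_j$ consist of the swaps at positions strictly between $\tau_{j-1}$ and $\tau_j$. For $j<q$, let $y_j$ be the swap at position $\tau_j$ if $\tau_j>\tau_{j-1}$, and empty otherwise. The word of $F$ is then $P_1y_1\cdots y_{q-1}P_q$.

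An empty $P_j$ has weight zero, and a nonempty one has weight

$$S_{\tau_j-1}-S_{\tau_{j-1}}\le\frac jq-\frac{j-1}q=\frac1q.$$

Any $d$ of the pieces have total weight at most $s$. They therefore spell a support that is strictly better than $F$. Its word is a proper subsequence of the word of $F$, so its distance is smaller.

*Correctness.* We claim that $\mathcal L^{(t)}$ contains each of the best $L$ supports whose distance is at most $t$. This holds for $t=0$.

Let $F$ be among the best $L$ and have distance $t$. The supports spelled by $d$ of its pieces are also among the best $L$, so by induction they belong to $\mathcal L^{(t-1)}$. Hence (S1) finds the pieces of $F$, and (S2) forms $F$. Step (S4) never discards one of the best $L$ supports. The claim follows, and $t=k$ gives correctness.

*Cost.* A word of length at most $k$ can be cut into $d$ consecutive, possibly empty pieces in at most $(k+1)^{d-1}$ ways. Step (S1) is thus an instance of Lemma 3 with $N=(k+1)^{d-1}L$, and it produces at most $p^qL^{q/d}$ tuples. Each tuple yields at most $p^{2(q-1)}$ supports, and there are $k<p$ rounds. The time bound follows from Lemma 3 and $\log L\le p$. ∎

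## E Proofs of Theorem 4 and Proposition 2

Consider a family of quadratics $f_0$, one for each $k$ and $p\ge2k$, with rational coefficients, $x^\star=\mathbf 1_{[k]}$ and $M=1$. We require the coefficient values to be independent of $p$. For $\rho>1$, call the family a *$\rho$-reversal* if:

1. the excess loss $\Delta_r$ of a support, and the norm of its refit, depend only on $k$ and its distance $r$;
2. $\Delta_r>\Delta_k$ whenever $k/\rho<r<k$;
3. the refit on each support $A\subseteq O=[p]\setminus[k]$ is $\theta\mathbf 1_A$, for a fixed $\theta>0$.

**Lemma 5.** *Suppose that $\mathcal C(\kappa',\vartheta)$ contains a $\rho$-reversal for some $\kappa'<\kappa$. Then Theorem 4(a) and (b) hold for every $1\le\omega'<\rho$, and its last statement holds for every $k<\rho$. If the quadratics are positive definite, the hard losses can be taken convex.*

*Proof.* Fix $k$ and let $p\to\infty$. Call a support *far* if its distance exceeds $k/\rho$. Let $L$ be one more than the number of supports that are not far, so that $L=O(p^{k/\rho})$. The ordered list of the best $L$ supports must contain a far support, and the first such entry is a best far support.

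For (a) and (b), choose $k\ge4$ with $C+k\omega'/\rho\le k-1$. Then $p^CL^{\omega'}=O(p^{k-1})$. For the last statement, $k<\rho$ gives $L=2$. In each case it suffices to bound the cost of finding a best far support.

*Black-box model.* Let $\chi\ge0$ be smooth, with $\chi(0)=1$ and support in the ball of radius $\theta/2$. For each support $A\subseteq O$, put

$$f_A(x)=f_0(x)-\epsilon\chi(x-\theta\mathbf 1_A).$$

The perturbations for different $A$ have disjoint supports. The one for $A$ vanishes near $x^\star$ and near the coordinate subspace of every support other than $A$.

For small $\epsilon>0$, the slack $\kappa'<\kappa$ ensures that $(f_A,x^\star)\in\mathcal C(\kappa,\vartheta)$. Positive definiteness of the Hessian is also preserved. By property 2, $A$ is the unique best far support of $f_A$.

Each query has the same answer for $f_0$ and for all but at most one $f_A$. Choose $A$ uniformly, fix the algorithm's randomness, and compare with its run on $f_0$. With $T$ queries, it identifies $A$ with probability at most $(T+1)/\binom{p-k}k$. Success probability $2/3$ therefore requires $T=\Omega(p^k)$.

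*Explicit model.* Take a weighted graph on $O$. Give missing edges a weight larger than that of any $k$-clique, so that the graph is complete. Let $W$ be its weight matrix, padded with zeros, and let $\bar W\ge p$ be an integer bound on the weights that is polynomial in $p$. Put

$$f(x)=f_0(x)+\tfrac\epsilon2x^\top Wx,\qquad\epsilon=\bar W^{-3}.$$

The value and gradient at $x^\star$ are unchanged, and $\epsilon\|W\|\to0$. Hence $(f,x^\star)\in\mathcal C(\kappa,\vartheta)$ for large $p$. If $f_0$ is positive definite, we may enlarge $\bar W$ to exceed the reciprocal of its least Hessian eigenvalue, and $f$ is then convex. That reciprocal is $O(p)$ in the one family to which we apply this.

Let $x^G$ be the refit of $f_0$ on $G$. Completing the square gives

$$\min_{\operatorname{supp}(x)\subseteq G}f(x)=f_0(x^G)+\tfrac\epsilon2(x^G)^\top Wx^G+O(\epsilon^2\bar W^2).$$

The middle term is $o(1)$ and the last is $o(\epsilon)$, uniformly in $G$. By property 2, a best far support lies in $O$. For such a support, the middle term equals $\epsilon\theta^2$ times its total edge weight. The weights are integers, so a best far support is a minimum-weight $k$-clique. Finding it in time $O(p^{k-1})$ contradicts the hypothesis. ∎

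**Proof of Theorem 4.** Fix any $\rho\in(1,\omega)$. By continuity, there are a rational $\kappa'<\kappa$, a rational $\gamma'\in[0,\gamma]$, and a rational point $(a,b)$ of the unit circle with $a\ge b>0$, for which the corresponding $\omega_z$ exceeds $\rho$.

By Lemma 1, the quadratics of Lemma 4 with these parameters form a $\rho$-reversal in $\mathcal C(\kappa',\vartheta)$, with $\theta=bt_1+\gamma'>0$. Apply Lemma 5, taking $\rho$ close enough to $\omega$. ∎

**Proof of Proposition 2.** Choose $\tau\in(0,1)$ with $\sqrt{\tau/2}$ rational, such that

$$\nu=\frac{(1-\tau)^2}2,\qquad\rho=\frac\nu{\tau^2}$$

satisfy $\omega'<\rho<(\sqrt\kappa-\sqrt2)^2$. With $h=x-\mathbf 1_{[k]}$, $S_1=\sum_{i\le k}h_i$ and $S_2=\sum_{j>k}h_j$, define

$$2f_0(x)=\sum_{i\le k}\Big(h_i-\frac{S_1}k\Big)^2+\tau\sum_{j>k}h_j^2+\frac1k\big(\sqrt\tau\,S_1+\sqrt\nu\,S_2\big)^2.$$

This is a noiseless least squares loss with a rational Gram matrix. The second term bounds $S_2^2$ by $O(p)f_0$, and the third then bounds $S_1^2$ likewise. Thus $\|h\|^2\le O(p)f_0(x)$, so the least Hessian eigenvalue is $\Omega(1/p)$.

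*Restricted eigenvalues.* Consider $(1-y)k$ coordinates in $[k]$ and $(1+y)k$ coordinates outside it, where $0\le y<1$. Zero-sum vectors in the two groups have eigenvalues $1$ and $\tau$. On the two normalized constant vectors, the Hessian is

$$H=\operatorname{diag}(y,\tau)+\zeta\zeta^\top,\qquad\zeta=\big(\sqrt{\tau(1-y)},\sqrt{\nu(1+y)}\big).$$

We have $H\preceq I$, because

$$\frac{\zeta_1^2}{1-y}+\frac{\zeta_2^2}{1-\tau}\le\tau+\frac{2\nu}{1-\tau}=1.$$

Moreover,

$$\lambda_{\min}(H)\ge\frac{\det H}{\operatorname{tr}H}\ge\frac{\tau^2+\tau y(1-\tau+\nu)}{2\tau+\nu+y(1-\tau+\nu)}\ge\frac{\tau^2}{2\tau+\nu}=\frac1{(\sqrt\rho+\sqrt2)^2}.$$

For $y=1$, the eigenvalues are $\tau$ and $\tau+2\nu\le1$. Hence the family lies in $\mathcal C(\kappa',\infty)$ with $\kappa'=(\sqrt\rho+\sqrt2)^2<\kappa$.

*Excess losses.* Let $s=r/k\in(0,1)$. By symmetry, the refit is constant on the retained coordinates and takes a common value $\theta$ on the added ones. Writing $\alpha=-S_1/k$,

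$$\frac{2\Delta_r}k=\min_{\alpha,\theta}\Big\{\frac s{1-s}(1-\alpha)^2+\tau s\theta^2+\big(\sqrt\tau\alpha-\sqrt\nu s\theta\big)^2\Big\}=\Big(\frac{1-s}s+\frac1\tau+\rho s\Big)^{-1}.$$

The last formula also holds for $s=1$, where $\alpha=1$ and $\theta=\sqrt{\tau\nu}/(\tau+\nu)>0$. Therefore $\Delta_r>\Delta_k$ exactly when $(1-s)(1-\rho s)<0$, that is, when $k/\rho<r<k$.

The family is thus a $\rho$-reversal, and Lemma 5 applies. Its explicit instances are positive definite quadratics with minimum value zero at $x^\star$, so they are noiseless least squares losses. ∎
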